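\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\vt}{{\boldsymbol{\vartheta}}}
\newcommand{\idle}{\mathfrak{I}}

\begin{document}

\title{A Short Proof of Throughput Optimality for Relay Q-CSMA, with Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relay Q-CSMA (RQ-CSMA) is a random access scheme, due to Abad, Ercetin and Ekici, for two-hop relay networks with ON-OFF channels. Their main theorem asserts that it is throughput optimal under a time-scale separation assumption. We give a short, self-contained proof of a corrected form of this theorem. Suppose that the source forwards a packet only when its back-pressure is positive. Under the same time-scale assumption, we prove optimality with the original weights when the weight functions satisfy a growth condition, which holds for a common linear or power function. We also prove it for all admissible functions when the forwarding weight is a difference of functions of the queue lengths instead of a function of their difference. With these difference weights and concave sublogarithmic functions, the time-scale assumption can be dropped. Two examples with one relay show that the uncorrected statement is false.
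\end{abstract}

\section{Introduction}

\subsection{Motivation}

A wireless node with a poor link to its destination can raise its rate by handing packets to better placed neighbors. If all nodes share one medium and the links fade, the network has to decide in each slot who transmits and along which hop. A rule for doing so is \emph{throughput optimal} if it keeps the queues stable at every load strictly inside the achievable rate region.

Abad, Ercetin and Ekici \cite{AEE} proposed a distributed rule for this setting, RQ-CSMA, which runs a separate carrier-sensing chain for each channel state. Their main result \cite[Theorem~3]{AEE} asserts its throughput optimality, assuming that these chains are always in steady state. The proof derives a product-form law, shows in each channel state that the scheduled weight is nearly maximal with high probability, and combines the channel states. It then obtains stability by quoting a criterion from \cite{ESP}.

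Our aim is a proof that is short even with the stability argument included. Writing out that argument also shows which hypotheses are needed, since the quoted criterion concerns single-hop traffic and does not carry over to two hops as stated.

\subsection{Related Work}

Back-pressure scheduling and its drift analysis are due to Tassiulas and Ephremides \cite{TE}. Eryilmaz, Srikant and Perkins \cite{ESP} treated fading channels, general weight functions and approximately maximal schedules. Our Lyapunov function is the discrete form of theirs.

Jiang and Walrand \cite{JW} analyzed adaptive CSMA under time-scale separation. The argument in \cite{AEE} follows the one given for Q-CSMA by Ni, Tan and Srikant \cite{NTS}, and we retain their device of bounding a partition function by one of its terms. The closest self-contained argument known to us is that of Li and Eryilmaz \cite{LEfast} for fully connected single-hop networks with fading. It describes the rate region through randomized policies, proves a high-probability estimate, and splits the drift according to the sizes of the queues and of the maximum weight. The same authors studied growth conditions of the type \eqref{growth} below for randomized single-hop schedulers \cite{LElim}.

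Another line of work avoids time-scale separation through mixing-time and adiabatic estimates \cite{RSS,GS}; see \cite{YSY} for CSMA over time-varying channels. Comparing the mean weight under a Gibbs law with the maximum weight, as we do, is standard in this literature \cite{RSS}. Ghaderi, Ji and Srikant \cite{GJS} treat multi-hop CSMA on fixed channels, with weights that are differences of sublogarithmic functions. We take the difference weights from them.

\subsection{Main results and organization}

The theorem of \cite{AEE} cannot be proved exactly as written. Under its time-scale assumption, it fails for two independent reasons.
\begin{itemize}
\item The source in \cite{AEE} forwards even when its differential backlog is zero. This destroys optimality for every admissible choice of weight functions (Proposition~\ref{pr:silent}). We adopt the usual back-pressure convention that the source is then silent.
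\item Even with this convention, optimality fails for a common weight function $f$ with $f(2x)-f(x)$ bounded (Proposition~\ref{pr:log}). This includes the logarithm simulated in \cite{AEE}.
\end{itemize}
With the convention and the time-scale assumption, Theorem~\ref{th:main} proves throughput optimality for any number of relays in two cases. Part~(a) keeps the weights of \cite{AEE} and imposes the growth condition \eqref{growth}. Part~(b) keeps the entire class of functions of \cite{AEE} and uses difference weights.

The proof consists of Lemma~\ref{le:drift} and one inequality for the stationary law, and it quotes no stability theorem. Two choices make it short. We bound the \emph{expected} shortfall from the best schedule, which enters the drift directly. We also obtain the negative drift from the definition of achievability by freezing prices, so the rate region never has to be described.

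Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algorithm, and Section~\ref{sec:opt} gives the proof. The remainder is not needed for Theorem~\ref{th:main}. Section~\ref{sec:region} contains the counterexamples. The Appendix proves Theorem~\ref{th:true}, which removes the time-scale assumption for difference weights with concave sublogarithmic functions.

\section{System Model}\label{sec:model}

\subsection{Network Model}

Node $0$ is the source and nodes $1,\dots,N$ are relays. In slot $t$ the channel from node $i$ to the destination is ON, written $s_i(t)=1$, with probability $\rho_i$. At the end of the slot, $A_i(t)\le A_{\max}$ packets arrive at node $i$, with mean $\lambda_i$. All these variables are independent, and their laws do not depend on $t$. We assume $\rho_1,\dots,\rho_N>0$, since otherwise the rate region has empty interior.

Node $i$ holds $Q_i(t)$ packets of its own, and relay $i$ holds another $Q_{0i}(t)$ packets of the source. We index these $2N+1$ queues by $k$, collect them in $\bQ(t)$, and write $\|\bQ(t)\|$ for their sum. The initial state is fixed and arbitrary. At most one packet moves per slot, either to the destination over an ON channel, or from the source to a relay. The latter move is always possible.

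The \emph{achievable rate region} $\Lambda$ consists of the rates at which some policy attains
\begin{equation}\label{achievable}
\liminf_{T\to\infty}\E\|\bQ(T)\|/T=0 .
\end{equation}
This requirement is deliberately weak, so that $\Lambda$ contains every stabilizable rate. The network is \emph{stable} (in the mean) if
\begin{equation}\label{stable}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_k\E\,g_k(Q_k(t))<\infty
\end{equation}
for some nondecreasing unbounded functions $g_k\ge0$. The case $g_k(x)=x$ is \emph{strong stability}. A policy is \emph{throughput optimal} if it makes the network stable whenever $(1+\delta)\bl\in\Lambda$ for some $\delta>0$. This covers the interior of $\Lambda$.

\subsection{The Relaying Scheme}

Call $f:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is continuous, nondecreasing and unbounded, and $f(x+M)/f(x)\to1$ as $x\to\infty$ for each fixed $M$. This is the class used in \cite{AEE}.

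Fix admissible $g_0,\dots,g_N$, put $g_{0i}=g_i$, and call $g_k(Q_k)$ the \emph{price} of queue $k$. In channel state $\bs(t)=\vt$, the schedule $x(t)$ belongs to
\[
\mathcal M^\vt=\{\idle,0\}\cup\{i\ge1:\vartheta_i=1\},
\]
where $\idle$ means idle. A scheduled relay serves its longer queue. A scheduled source transmits to the destination if $\vartheta_0=1$. If $\vartheta_0=0$, it forwards to a queue $Q_{0j}$ of least price, provided that this price is below its own, and is silent otherwise. We call this proviso the \emph{silence convention}. An empty queue sends nothing.

For $g_i(x)=x$, this is the relaying scheme of \cite{AEE} with the silence convention added.

\section{Distributed Algorithm}\label{sec:alg}

\subsection{Background and Preliminaries}

For a queue vector $\bq$, the \emph{gain} $W_i=W_i(\bq,\vt)$ of a schedule $i\in\mathcal M^\vt$ is the drop in price along its transmission. Thus $W_\idle=0$ and
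\begin{align*}
W_0&=\begin{cases}
g_0(q_0),&\vartheta_0=1,\\
\big[g_0(q_0)-\min_{j\ge1}g_j(q_{0j})\big]^+,&\vartheta_0=0,
\end{cases}\\
W_i&=g_i(\max\{q_i,q_{0i}\}),\qquad i\ge1 .
\end{align*}
Let $W^*=\max_{i\in\mathcal M^\vt}W_i$. Given admissible $f_0,\dots,f_N$, we consider two ways to assign node weights $\omega_i$. In both, $\omega_\idle=0$.
\begin{itemize}
\item \emph{Original weights} \cite{AEE}: $g_i(x)=x$ and $\omega_i=f_i(W_i)$.
\item \emph{Difference weights}: $g_i=f_i$ and $\omega_i=W_i$.
\end{itemize}
They use the same queue information and differ only when the source's channel is OFF. If all $f_i(x)=\beta x$, they give the same algorithm.

\subsection{Relay Q-CSMA Algorithm (RQ-CSMA)}

For each channel state $\vt$, the nodes store the schedule $y^\vt\in\mathcal M^\vt$ last used in that state. A slot with $\bs(t)=\vt$ proceeds as follows.
\begin{enumerate}
\item Contention selects at most one node. Each node $i\in\mathcal M^\vt$ is selected with a fixed probability $\alpha^\vt_i>0$.
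\item If $i$ is selected and $y^\vt\in\{\idle,i\}$, then $y^\vt$ is set to $i$ with probability $p_i=e^{\omega_i}/(1+e^{\omega_i})$ and to $\idle$ otherwise. No other stored value changes.
\item The schedule $x(t)$ is the resulting value of $y^\vt$.
\end{enumerate}
With the weights frozen, $y^\vt$ is an irreducible chain on a star with center $\idle$. Balance across each edge gives $\pi(i)(1-p_i)=\pi(\idle)p_i$, so its stationary law satisfies
\begin{equation}\label{gibbs}
\pi(i)\propto e^{\omega_i},\qquad i\in\mathcal M^\vt .
\end{equation}
The following is assumed in \cite{AEE}, just before Theorem~3 there.

\begin{assumption}[Time-scale separation]\label{as:tss}
Given the past and $\bs(t)=\vt$, the schedule $x(t)$ has the law \eqref{gibbs} for the current weights.
\end{assumption}

\section{Throughput Optimality of RQ-CSMA}\label{sec:opt}

We first bound the drift under an arbitrary scheduler by its \emph{shortfall} $W^*-W_{x(t)}$, and then bound the shortfall of RQ-CSMA. Put
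\[
L(\bq)=\sum_k g_k(q_k),\qquad V(\bq)=\sum_k\sum_{n=1}^{q_k}g_k(n),
\]
and note that $W^*\le L$. We write $\E_t$ for expectation given the history before slot $t$, which includes $\bQ(t)$ but not $\bs(t)$. The letter $C$ denotes constants that depend on neither time nor state. A quantity is $o(L)$ if, for each $\eta>0$, its absolute value is at most $\eta L+C_\eta$ for such a constant $C_\eta$.

\subsection{Bounding the Drift}

\begin{lemma}\label{le:drift}
If $(1+\delta)\bl\in\Lambda$ with $\delta>0$, there is $\epsilon>0$ such that, for any scheduler,
\begin{multline}\label{drift}
\E_t\big[V(\bQ(t+1))-V(\bQ(t))\big]\\
\le-\epsilon L(\bQ(t))+\E_t\big[W^*-W_{x(t)}\big]+C .
\end{multline}
\end{lemma}

\begin{proof}
Fix $\bQ(t)=\bq$. Let $c_k=g_k(q_k)$, and let $\overline W$ be the mean of $W^*(\bq,\bs)$ over the channel state.

Run a separate copy of the network at rate $(1+\delta)\bl$, under a policy satisfying \eqref{achievable}, and charge the constant price $c_k$ for every packet in its queue $k$. On average, arrivals raise the total charge by $(1+\delta)\sum_i\lambda_ic_i$ per slot, and transmissions lower it by at most $\overline W$. Hence \eqref{achievable} forces $(1+\delta)\sum_i\lambda_ic_i\le\overline W$.

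When all relay channels are ON, each of the $2N$ prices at the relays is at most $W^*$, and $c_0\le W_0+c_{01}\le2W^*$. So $\overline W\ge\rho_1\cdots\rho_NL/(2N+2)$, and
\begin{equation}\label{slack}
\sum_i\lambda_ic_i-\overline W\le-\frac{\delta}{1+\delta}\overline W\le-2\epsilon L
\end{equation}
for some $\epsilon>0$ independent of $\bq$.

In the given network, a queue changes by at most $A_{\max}+1$ in one slot. For $n$ within this distance of $q_k$, admissibility gives $g_k(n)=c_k+o(L)$. The increment of $V$ is therefore
\begin{multline*}
\sum_kc_k\big(Q_k(t+1)-q_k\big)+o(L)\\
=\sum_ic_iA_i(t)-W_{x(t)}+o(L).
\end{multline*}
This also covers the service of an empty queue, because then $W_{x(t)}\le\max_ig_i(0)$. Take expectations, and use $\E_tW^*=\overline W$, inequality \eqref{slack}, and $o(L)\le\epsilon L+C$.
\end{proof}

\subsection{Proving the Throughput Optimality of RQ-CSMA}

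\begin{theorem}\label{th:main}
Let $f_0,\dots,f_N$ be admissible. Under Assumption~\ref{as:tss} and the silence convention, RQ-CSMA is throughput optimal in each of the following cases.
\begin{enumerate}
\item[(a)] The original weights are used, and for every $c>1$,
\begin{equation}\label{growth}
\min_if_i(cx)-\max_if_i(x)\to\infty\quad\text{as }x\to\infty .
\end{equation}
Here the stability is strong.
\item[(b)] The difference weights are used. Here \eqref{stable} holds with $g_i=f_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the queues and the channel state, and let $j$ be a node with $W_j=W^*$. By \eqref{gibbs},
\[
\pi(i)\le\pi(i)/\pi(j)=e^{\omega_i-\omega_j}.
\]
We claim that the mean shortfall $\sum_i\pi(i)(W^*-W_i)$ is $o(L)$.

In case (a), fix $\eta\in(0,1)$. The schedules with $W_i\ge(1-\eta)W^*$ contribute at most $\eta W^*$. Every other schedule has
\[
\pi(i)\le\exp\Big(\max_lf_l\big((1-\eta)W^*\big)-\min_lf_l(W^*)\Big),
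\]
which tends to $0$ as $W^*\to\infty$ by \eqref{growth}. The sum is thus at most $2\eta W^*+C_\eta\le2\eta L+C_\eta$.

In case (b), each of the at most $N+2$ terms is bounded by $ze^{-z}\le1$, where $z=W^*-W_i$. This proves the claim.

The right side of \eqref{drift} is therefore at most $-\epsilon L(\bQ(t))/2+C$. Summing over $t<T$ and using $V\ge0$ gives
\[
\frac\epsilon2\sum_{t<T}\E L(\bQ(t))\le V(\bQ(0))+CT,
\]
and \eqref{stable} follows.
\end{proof}

Condition \eqref{growth} holds, for example, if all nodes use $\beta x^a$, or all use $\beta\log^{1+a}(1+x)$, with $a,\beta>0$.

\begin{remark}
The criterion of \cite{ESP} concludes \eqref{stable} with $f_i$ in place of $g_i$. This holds in case (a) as well, by the usual exponential argument \cite{Hajek}. In that case $U=\sqrt V$ is comparable to $\|\bq\|$ and has bounded increments. By concavity of the square root, its drift is below a negative constant outside a finite set. For small $\theta>0$, Taylor's formula then bounds the drift of $e^{\theta U}$ by $C-\gamma e^{\theta U}$ with $\gamma>0$. So $\E e^{\theta U}$ has bounded time averages, while admissibility gives $f_i(x)\le e^{o(x)}$.
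\end{remark}

\subsection{On the Time-Scale Separation}

Functions satisfying \eqref{growth} grow faster than $\log x$, and we do not claim that Assumption~\ref{as:tss} is a good approximation for them. Difference weights allow slow growth, and then the assumption is unnecessary.

\begin{theorem}\label{th:true}
Let each $f_i$ be admissible and concave, with $f_i(x)/\log x\to0$. With difference weights and the silence convention, RQ-CSMA is throughput optimal without Assumption~\ref{as:tss}, and \eqref{stable} holds with $g_i=f_i$.
\end{theorem}

The proof, in the Appendix, replaces the balance equation on each edge of the star by a count of its crossings.

\section{Achievable Rate Region with One Relay}\label{sec:region}

We now show why the statement in \cite{AEE} had to be corrected. Throughout this section, $N=1$, $\rho_0=\rho_1=\frac12$, arrivals are Bernoulli, the original weights are used, and Assumption~\ref{as:tss} holds. The region $\Lambda$ contains
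\[
\{\lambda_0\le\tfrac14,\ \lambda_1\le\tfrac12\}\ \cup\ \{\lambda_1\le\tfrac14,\ \lambda_0+\lambda_1\le\tfrac34\}.
\]
For the first set, serve the relay when $s_1=1$ and the source when $\bs=(1,0)$. For the second, serve the source when $s_0=1$, serve the relay when $\bs=(0,1)$, and forward with probability $1-4\lambda_1$ when $\bs=(0,0)$. Under either policy, each node has i.i.d.\ service opportunities, and its input is dominated by an i.i.d.\ sequence of no larger mean. The law of large numbers gives \eqref{achievable}.

In both examples below, $\E\|\bQ(T)\|$ grows linearly at interior points of $\Lambda$. Since the increments are bounded, $\|\bQ(T)\|$ is then of order $T$ with probability bounded away from zero. Thus \eqref{stable} fails for every choice of the $g_k$.

\begin{proposition}\label{pr:silent}
Drop the silence convention, so that a nonempty source forwards whenever it is scheduled with $s_0=0$. For all admissible $f_0,f_1$, the mean backlog grows linearly if $\lambda_0=\frac18$ and $\frac{31}{64}<\lambda_1<\frac12$.
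\end{proposition}

\begin{proof}
Since $Q_0(t)\ge A_0(t-1)$, the source is nonempty with probability at least $\frac18$ for $t\ge1$. Independently, $\bs(t)=(0,0)$ with probability $\frac14$. In that state $\pi(0)\ge\frac12$, because $\omega_0\ge0$. The relay thus receives packets at a rate of at least $\lambda_1+\frac1{64}>\frac12$, and it can send at a rate of at most $\frac12$.
\end{proof}

\begin{proposition}\label{pr:log}
Let $f_0=f_1=f$, where $h=e^f$ is nondecreasing and $h(2x)\le Kh(x)$ for all $x\ge0$ and some $K\ge1$. With or without the silence convention, the mean backlog grows linearly if
\[
\lambda_0>\frac34-\frac1{8K+12}.
\]
\end{proposition}

\begin{proof}
Put $m=\max\{Q_1,Q_{01}\}$ and $d=(Q_0-Q_{01})^+$. In channel states $(0,1)$ and $(1,1)$, the relay is scheduled with respective probabilities
\[
v=\frac{h(m)}{1+h(m)+h(d)},\quad v'=\frac{h(m)}{1+h(m)+h(Q_0)} .
\]
Since $Q_0\le2\max\{m,d\}$, we have $h(Q_0)\le K(h(m)+h(d))$, and so $v'\ge v/(K+1)$. A packet therefore leaves the source with probability at most
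\[
1-\frac{v+v'}4\le1-\frac{K+2}{K+1}\cdot\frac v4 .
\]
A packet leaves the network with probability at most $\frac12+\frac v4$. In the drift of $(K+1)Q_0+(K+2)\|\bQ\|$, the terms in $v$ cancel. In every state this drift is at least $(2K+3)\lambda_0-(3K+4)/2$, which is a positive constant.
\end{proof}

The admissible functions $\log(1+\beta x)$ and $\log\log(x+e)$ allow $K=2$. So does the function $\log(\beta x)$ simulated in \cite{AEE}, with $h(0)=0$. For these, the network is unstable when $\lambda_0>5/7$, although source rates up to $3/4$ are achievable. The law \eqref{gibbs} still selects a nearly maximal weight with high probability, as \cite{AEE} argues. The step that fails is the use of the single-hop criterion with two-hop weights \cite[Theorem~2]{AEE}.

Proposition~\ref{pr:log} also shows that \eqref{growth} is nearly sharp for a common admissible $f$. If $f$ is convex, \eqref{growth} always holds. If $f$ is concave, then
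\[
f(cx)-f(x)\ge(c-1)\big(f(2x)-f(x)\big),\qquad1<c\le2 .
\]
Suppose, then, that $f$ is concave and $f(2x)-f(x)$ has a limit in $[0,\infty]$. Under Assumption~\ref{as:tss} and the silence convention, the original weights are throughput optimal in every relay network if and only if this limit is infinite.

\section{Conclusion}

Under time-scale separation and the silence convention, one drift bound and the inequality $\pi(i)\le e^{\omega_i-\omega_j}$ give the throughput optimality of RQ-CSMA. The argument covers the original weights under \eqref{growth} and the difference weights for all admissible functions. Two questions about the original weights are left open. One is to classify the functions covered by neither Theorem~\ref{th:main}(a) nor Proposition~\ref{pr:log}, such as linear functions with unequal slopes. The other is whether some choice of functions makes these weights optimal without Assumption~\ref{as:tss}.

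\section*{Appendix: Proof of Theorem \ref{th:true}}

Let $y^\vt(t)$ be the stored value at the end of slot $t$. The queues $\bQ(t)$ and the values $y^\vt(t-1)$ together form a Markov chain. Start it in any state, with $\bQ(0)=\bq$. Put $L=L(\bq)$, and consider a \emph{frame} of $T=\lceil e^L\rceil$ slots.

A nonnegative, nondecreasing, concave function satisfies $|f(x)-f(x')|\le f(|x-x'|)$. Hence, throughout the frame, $L(\bQ(t))$ and every gain $W_i(\bQ(t),\vt)$ stay within
\[
D=\sum_kg_k\big((A_{\max}+1)T\big)=o(L)
\]
of their initial values. The last equality uses $f_i(x)/\log x\to0$.

Fix a channel state $\vt$ of positive probability. Write $w_i=W_i(\bq,\vt)$, $w^*=\max_iw_i$ and
\[
n_i=\sum_{t<T}\Prob\{y^\vt(t-1)=i\},\qquad i\in\mathcal M^\vt .
\]
For a node $i\in\mathcal M^\vt$, let $\kappa_i=\Prob\{\bs=\vt\}\alpha_i^\vt>0$, and let $p_i(t)$ be the activation probability for the weight $W_i(\bQ(t),\vt)$. Given the past, $y^\vt$ jumps from $\idle$ to $i$ with probability $\kappa_ip_i(t)$, and from $i$ to $\idle$ with probability $\kappa_i(1-p_i(t))$. These two kinds of jumps alternate, so their expected numbers in the frame differ by at most one. As the weights are nonnegative,
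\[
\tfrac12\le p_i(t)\le1,\qquad\tfrac12e^{-w_i-D}\le1-p_i(t)\le e^{-w_i+D}.
\]
It follows that
\[
n_\idle\le2Te^{-w_i+D}+C,\qquad n_ie^{-w_i-D}\le2n_\idle+C .
\]
Apply the first inequality to a node attaining $w^*$. Since $Te^{-w^*}\ge1$, we get $n_\idle\le CTe^{D-w^*}$. Together with the second inequality, this gives
\[
n_i\le CTe^{-(w^*-w_i-2D)}\quad\text{for all }i\in\mathcal M^\vt .
\]
Using $\sum_in_i=T$ and $ze^{-z}\le1$, we obtain
\[
\sum_in_i(w^*-w_i)\le2DT+CT .
\]

The expected number of slots of the frame with $\bs(t)=\vt$ and $x(t)=i$ is at most $\sum_{t<T}\Prob\{y^\vt(t)=i\}\le n_i+1$. In each such slot the shortfall is at most $w^*-w_i+2D$. Summing over $i$ and $\vt$, and using $w^*\le L\le T$, we bound the expected total shortfall in the frame by $CT(D+1)$.

Now sum \eqref{drift} over the frame. The shortfalls and the constants contribute $T\cdot o(L)$, while $\sum_{t<T}L(\bQ(t))\ge T(L-D)$. Therefore
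\begin{equation}\label{frame}
\E V(\bQ(T))-V(\bq)\le-\frac\epsilon2\sum_{t<T}\E L(\bQ(t))+C
\end{equation}
whenever $L$ is large. Only finitely many initial states remain, so \eqref{frame} holds for all of them after enlarging $C$.

Finally, divide time into consecutive frames, the length of each being determined as above by the state at its start. The end of the $m$th frame is a bounded stopping time and is at least $m$. Adding \eqref{frame} over the first $m$ frames, by the Markov property, yields
\[
\frac\epsilon2\sum_{t<m}\E L(\bQ(t))\le V(\bQ(0))+Cm .
\]
This proves \eqref{stable}. \hfill$\square$

\end{document}
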